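# Stochastic Online Optimization with Smooth Non-Convex Risks: Effective Curvature and Dimension-Free Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online optimization on a ball of radius $D$ from one unbiased gradient per round, with second moment at most $G^2$. The conditional risks are $\beta$-smooth, possibly non-convex, and may depend on the current prediction. They are tied across time by a curvature assumption, which can be any condition preserved by affine terms, similarities and direct sums. For $G\ge3\beta D$, we determine the dimension-free minimax regret within a factor 4, for every such assumption and every horizon.

If the assumption is also preserved by slowing down time, one number $\alpha$ decides the rate. The regret is asymptotic to $G^2\log T/(2\alpha)$ if $\alpha>0$, at most $GD\sqrt T$ if $\alpha=0$, and linear in a fixed dimension if $\alpha<0$. When only the running averages of the risks, with weights $s^{k-1}$, are $\mu$-strongly convex, the regret jumps from logarithmic to linear at a critical value of $\beta/\mu$ of order $\sqrt k$. We apply the method to forecasting ergodic time series with a strongly convex stationary risk, without mixing assumptions.

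**Keywords:** Stochastic online learning, non-convex risks, minimax regret, probabilistic forecasting

## 1 Introduction

In the Stochastic Online Convex Optimization (SOCO) framework of Wintenberger (2022), an algorithm predicts $x_t$ in a convex set $\mathcal K$ and observes one gradient of a random loss $\ell_t$. It is evaluated through the unobserved conditional risks $L_t=\mathbb E[\ell_t\mid\mathcal F_{t-1}]$:

$$\mathrm{Regret}_T(u)=\sum_{t=1}^T L_t(x_t)-\sum_{t=1}^T L_t(u),\qquad u\in\mathcal K .$$

The losses may be non-convex, but every risk must be convex. The fast rate $O(\log T)$ further requires stochastic exp-concavity at every round. For gaussian volatility forecasts, this is ensured by confining the conditional variance to an interval whose endpoints have ratio less than 2.

Time series usually provide curvature only on average over time. We ask which assumptions on the whole sequence $(L_t)$ allow fast rates, which allow learning at all, and which algorithm exploits them. Under invariance conditions given in Section 2, the dimension-free minimax regret is within a constant factor of

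$$R_T=\max\Big\{G\sum_{t=1}^T\eta_t-\frac12\mathcal B(w^\eta)\ :\ \eta\in\mathbb R_+^T,\ \sum_{t=1}^T\eta_t^2\le D^2\Big\}.\tag{1}$$

Here $w^\eta$ is a path with orthogonal increments of lengths $\eta_t$, and $\mathcal B(w)$ is the least total curvature that the assumption guarantees along a path $w$. Thus a sequential game between algorithm and environment reduces to an inequality along fixed paths.

**Related works.** For convex and strongly convex losses, the rates go back to Zinkevich (2003) and Hazan et al. (2007). Abernethy et al. (2008) computed minimax values with an adversary playing orthogonal gradients; see also Meunier and Hendrickx (2027). Bartlett et al. (2007) handle varying curvatures that are revealed to the algorithm. When they are not revealed, Kamijima and Ito (2024) and Asgari (2026) pay a penalty for the weakly curved rounds. These works assume that each loss is convex.

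For non-convex losses, Garber et al. (2020) and Sherman et al. (2021) obtain logarithmic regret when the total loss is strongly convex and the order is random. Garber et al. also show that this condition on the final sum does not suffice in adversarial order. Charikar et al. (2026) characterize the regret in terms of cumulative curvature for a perturbed leader, which uses the past loss functions themselves. For dependent data, Agarwal and Duchi (2013) rely on mixing.

Our proofs borrow several ideas. Gram matrices and quadratic certificates are the tools of performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017) and of integral quadratic constraints (Lessard et al., 2016). Drori and Taylor (2020) derive offline methods from such certificates. Our algorithm modifies the approximate leader of Hazan et al. (2007) and the proximal regularized leader surveyed by McMahan (2017). Its optimality is analogous to the universality of mirror descent (Srebro et al., 2011), which concerns the geometry of convex problems. The absorption of noise by a negative quadratic term follows Wintenberger (2022).

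**Our contributions.** Throughout, the risks are smooth and the algorithm sees one gradient per round. The lower bounds assume $G\ge3\beta D$ and, as in SOCO, allow the risk to depend on the current prediction.

Theorem 3 shows that the dimension-free minimax regret lies between $R_T/4$ and $R_T$ for every curvature class. The upper bound is achieved by following the leader of quadratic surrogate losses whose curvatures are revised over time and may be negative. Direct sums replace the explicit interpolation conditions used in performance estimation.

For classes preserved by slowing down time, Theorem 4 gives necessary and sufficient conditions for logarithmic and for sublinear regret, with the exact constant in front of $\log T$. It implies that no minimax rate lies strictly between $\sqrt T$ and $T$. Theorem 5 approaches the exact constant at cost $O(d)$ plus one projection per round, with high probability for sub-gaussian gradients.

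Theorem 6 applies this theory to risks with strongly convex running averages. It proves a sharp transition from logarithmic to linear regret and locates it up to universal constants. Corollary 7 gives an explicit recursion for ergodic series.

## 2 Preliminaries and assumptions

Let $\mathcal K\subset\mathbb R^d$ be compact and convex, and contained in the Euclidean ball of radius $D$ around a point $x_0\in\mathcal K$. An algorithm chooses $x_t\in\mathcal K$ as a measurable function of $g_1,\dots,g_{t-1}$ and of a random seed. Both $x_t$ and $L_t$ are $\mathcal F_{t-1}$-measurable. The feedback $g_t$ is $\mathcal F_t$-measurable and satisfies $\mathbb E_{t-1}[g_t]=\nabla L_t(x_t)$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

**Definition 1.** A *curvature class* $\mathcal C$ consists, for each $d\ge1$, of a non-empty set $\mathcal C_d$ of sequences $(L_t)_{t\ge1}$ of $\beta$-smooth functions on $\mathbb R^d$. It must be preserved by:

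1. adding an arbitrary affine function to each $L_t$;
2. replacing $(L_t)$ by $(x\mapsto r^{-2}L_t(a+rUx))$, where $r>0$, $a\in\mathbb R^d$ and $U:\mathbb R^{d'}\to\mathbb R^d$ is a linear isometric embedding;
3. forming the direct sum $((x,x')\mapsto L_t(x)+L'_t(x'))$ of two members.

The class is *dilation invariant* if it is also preserved by $(L_t)\mapsto(L_{\lceil t/n\rceil})$ for every integer $n\ge1$.

**Example 1.** Any consistent family of constraints of the form "$\sum_sc_sL_s-\frac b2\|\cdot\|^2$ is convex" defines a curvature class. The sums are finite, and $b$ and $c_s$ have arbitrary signs. This covers upper and lower bounds on the Hessians of single risks, of windows and of weighted averages. One may also require the risks to be quadratic. Exp-concavity is not covered, since it is not preserved by affine terms.

We use the following assumptions, the last one only for deviation bounds.

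**(H1)** The sequence $(L_t)$ belongs to $\mathcal C_d$ a.s.

**(H2)** $\mathbb E_{t-1}[\|g_t\|^2]\le G^2$ a.s. for all $t\ge1$.

**(H3)** $\mathbb E_{t-1}[\exp(\|g_t\|^2/K^2)]\le2$ a.s. for all $t\ge1$.

When $\mathcal K$ is the whole ball, set

$$V_T^d=\inf_{\text{algorithms}}\ \sup\ \mathbb E[\mathrm{Regret}_T(u)],\qquad V_T=\sup_dV_T^d .$$

The inner supremum is over $u\in\mathcal K$ and environments satisfying **(H1)** and **(H2)**.

Define $\Delta_L(u,x)=2\big(L(u)-L(x)-\langle\nabla L(x),u-x\rangle\big)$. If $L$ is $\beta$-smooth, then $|\Delta_L(u,x)|\le\beta\|x-u\|^2$. Moreover,

$$\Delta_L(u,x')-\Delta_L(u,x)=\Delta_L(x,x')+2\langle\nabla L(x)-\nabla L(x'),u-x\rangle .$$

Hence, for $\varepsilon>0$ and $C_\varepsilon=\beta+\beta^2/\varepsilon$,

$$\begin{aligned}|\Delta_L(u,x')-\Delta_L(u,x)|&\le2\beta\|x-u\|\|x'-x\|+\beta\|x'-x\|^2\\&\le\varepsilon\|x-u\|^2+C_\varepsilon\|x'-x\|^2.\end{aligned}\tag{2}$$

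A *path* is a finitely supported sequence $w=(w_t)_{t\ge1}$ in some $\mathbb R^d$. Its guaranteed curvature is

$$\mathcal B(w)=\inf_{(L_t)\in\mathcal C_d}\sum_t\Delta_{L_t}(0,w_t).$$

For a symmetric matrix $Q$, finite or infinite, write $Q(w)=\sum_{s,t}Q_{st}\langle w_s,w_t\rangle$. We call $Q$ a *certificate* if $Q(w)\le\mathcal B(w)$ for all paths supported on its index set, in all dimensions.

**Proposition 1.** *On paths supported on $\{1,\dots,T\}$, $\mathcal B$ is a continuous sublinear function of the Gram matrix $(\langle w_s,w_t\rangle)$. It equals the supremum of $Q(w)$ over all $T\times T$ certificates.*

**Proof.** Let $U$ be a linear isometric embedding. Property 2 gives $\mathcal B(w)\le\mathcal B(Uw)$. Conversely, a member of the class extends to the larger space by a direct sum and a rotation, without changing its sum along the path. Thus $\mathcal B(Uw)=\mathcal B(w)$, and $\mathcal B$ depends only on the Gram matrix.

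Property 2 also gives $\mathcal B(rw)=r^2\mathcal B(w)$. The Gram matrix of $((w_t,w'_t))_t$ is the sum of those of $w$ and $w'$, so property 3 gives subadditivity. Continuity follows from (2) and the continuity of the matrix square root.

Extend $\mathcal B$ by $+\infty$ outside the positive semidefinite cone. A proper closed sublinear function is the supremum of its linear minorants (Rockafellar, 1970, Section 13). $\square$

For $\eta\in\mathbb R_+^T$ and orthonormal vectors $e_s$, let $w^\eta_t=\sum_{s=t}^T\eta_se_s$. This completes the definition (1). Let $\mathbf 1_t$ be the scalar path equal to 1 up to time $t$ and to 0 afterwards. Then

$$Q(w^\eta)=\sum_t\eta_t^2\,Q(\mathbf 1_t),\qquad\sum_t\|w_t^\eta\|^2=\sum_tt\,\eta_t^2 .\tag{3}$$

**Definition 2.** The *effective curvature* of $\mathcal C$ is

$$\alpha=\inf_{T\ge1}\ \inf_{\eta\in\mathbb R_+^T\setminus\{0\}}\frac{\mathcal B(w^\eta)}{\sum_tt\,\eta_t^2}\in[-\beta,\beta].$$

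If the class consists of all sequences of $\mu$-strongly convex, $\beta$-smooth functions, then $\alpha=\mu$.

## 3 Reweighted leaders achieve the minimax regret

### 3.1 Surrogate losses with revised curvatures

Algorithm 1 replaces the risk of round $s$ by a quadratic surrogate. The curvature $a_{ts}$ of this surrogate changes with the current time $t$.

---

**Algorithm 1:** Follow the Reweighted Leader

**Parameter:** A symmetric matrix $Q$, with partial column sums $a_{ts}=\sum_{i\le t}Q_{is}$.

**Initialization:** $x_1=x_0$.

**Recursion:** For $t\ge2$, predict a measurable selection of

$$x_t\in\arg\min_{x\in\mathcal K}\sum_{s<t}\Big(\langle g_s,x\rangle+\frac{a_{ts}}2\|x-x_s\|^2\Big).$$

---

When $\sum_{s<t}a_{ts}>0$, the update is the Euclidean projection of a linear combination of past gradients and predictions.

**Proposition 2.** *If $Q(\mathbf 1_t)>0$ for $t\le T$, then for all vectors $g_t$ and all $u\in\mathcal K$,*

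$$\sum_{t\le T}\langle g_t,x_t-u\rangle-\frac12\sum_{s,t\le T}Q_{st}\langle x_s-u,x_t-u\rangle\le\sum_{t\le T}\frac{\|g_t\|^2}{2Q(\mathbf 1_t)} .$$

**Proof.** Call the left-hand side $\Phi_T(u)$, with $\Phi_0=0$. The function $\Phi_t$ is quadratic with Hessian $-Q(\mathbf 1_t)I$. It satisfies $\Phi_t(x_t)=\Phi_{t-1}(x_t)$ and

$$\nabla\Phi_t(x_t)=-g_t-h_t,\qquad h_t=\sum_{s<t}\big(g_s+a_{ts}(x_t-x_s)\big).$$

The first-order condition for $x_t$ gives $\langle h_t,u-x_t\rangle\ge0$ on $\mathcal K$, whether or not the minimized function is convex. Therefore

$$\Phi_t(u)\le\Phi_{t-1}(x_t)-\langle g_t,u-x_t\rangle-\frac{Q(\mathbf 1_t)}2\|u-x_t\|^2\le\max_{\mathcal K}\Phi_{t-1}+\frac{\|g_t\|^2}{2Q(\mathbf 1_t)} .$$

The result follows by induction. $\square$

Now let $Q$ be a certificate and $\varepsilon,\Lambda\ge0$. Run Algorithm 1 with

$$Q'(w)=Q(w)-\varepsilon\sum_t\|w_t\|^2+\Lambda\|w_1\|^2,$$

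and assume $Q'(\mathbf 1_t)>0$. We have $L_t(x_t)-L_t(u)=\langle\nabla L_t(x_t),x_t-u\rangle-\frac12\Delta_{L_t}(u,x_t)$. Under **(H1)**, apply the certificate to the path $(x_t-u)_{t\le T}$. Proposition 2 then yields

$$\mathrm{Regret}_T(u)\le\frac{\Lambda D^2}2+\sum_{t\le T}\frac{\|g_t\|^2}{2Q'(\mathbf 1_t)}+\Theta^\varepsilon_T(u),\tag{4}$$

where, with $\xi_t=\nabla L_t(x_t)-g_t$,

$$\Theta^\varepsilon_T(u)=\sum_{t\le T}\Big(\langle\xi_t,x_t-u\rangle-\frac\varepsilon2\|x_t-u\|^2\Big).$$

### 3.2 The minimax regret

The certificate enters the main term of (4) only through the numbers $Q(\mathbf 1_t)$. By (3), these are exactly the numbers that paths with orthogonal increments measure. Convex duality then gives our main result, proved in Appendix A.1.

**Theorem 3.** *Let $\mathcal C$ be any curvature class and $T\ge1$.*

1. *For every $\zeta>0$ there is a matrix, depending only on $\mathcal C,T,G,D,\zeta$, with which Algorithm 1 satisfies $\mathbb E[\mathrm{Regret}_T(u)]\le R_T+\zeta$ under **(H1)** and **(H2)**. This holds for every $d$, $\mathcal K$ and $u\in\mathcal K$.*
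2. *If $G\ge3\beta D$ and $d\ge T$, then*

$$\frac{R_T}4\le\Big(1-\frac{3\beta D}{2G}\Big)^2R_T\le V_T^d\le R_T .$$

The lower bound uses exact gradients and holds for randomized algorithms. The upper bound allows noise and uses a deterministic algorithm. In this protocol, noise and randomization therefore change the minimax regret by at most the displayed factor.

**Example 2.** Suppose that each $L_t-\frac{\mu_t}2\|\cdot\|^2$ is convex, for given $\mu_t\in[-\beta,\beta]$. Then $\mathcal B(w)=\sum_t\mu_t\|w_t\|^2$ and

$$R_T=\min_\Lambda\Big\{\frac{\Lambda D^2}2+\sum_{t\le T}\frac{G^2}{2(\Lambda+\mu_1+\dots+\mu_t)}\Big\},$$

over the $\Lambda\ge0$ that make all denominators positive. For $\mu_t\ge0$ this is the type of bound obtained by Bartlett et al. (2007) and Abernethy et al. (2008). The classical theory corresponds to diagonal certificates.

## 4 The effective curvature decides the rate

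### 4.1 Three regimes

The next theorem is proved in Appendix A.2.

**Theorem 4.** *Let $\mathcal C$ be a dilation invariant curvature class with effective curvature $\alpha$, and let $G\ge3\beta D$.*

1. *If $\alpha>0$, then $V_T\le\frac{G^2}{2\alpha}(1+\log T)$ and $V_T/\log T\to G^2/(2\alpha)$.*
2. *If $\alpha=0$, then $V_T\le GD\sqrt T$ and $V_T/\log T\to\infty$.*
3. *If $\alpha<0$, there are $c>0$ and $d_0<\infty$ such that $V_T^d\ge cT$ for all $d,T\ge d_0$.*

If such a class allows sublinear regret in every fixed dimension, it therefore allows the regret $GD\sqrt T$ of convex problems. If it allows dimension-free logarithmic regret, it has the same leading term as $\alpha$-strongly convex problems. Both conclusions hold even when the class contains strictly concave risks.

### 4.2 A recursive algorithm with high-probability guarantees

The matrix of Theorem 3 depends on the horizon and may be dense. When $\alpha>0$, both drawbacks can be removed; see Appendix A.3.

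**Theorem 5.** *Let $\mathcal C$ be dilation invariant and $0<\alpha'<\alpha$. There are a constant $C=C(\beta,\alpha,\alpha')$ and an infinite matrix, specified by finitely many real numbers, with the following properties.*

*Algorithm 1 stores at most $C$ vectors and uses one projection and at most $Cd$ arithmetic operations per round. Under **(H1)**–**(H3)**, for each $u\in\mathcal K$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\mathrm{Regret}_T(u)\le\frac{G^2}{2\alpha'}(1+\log T)+C\big(D^2+K^2\log(2/\delta)\big)\qquad\text{for all }T\ge1 .$$

*The same bound holds for $\sup_{u\in\mathcal K}\mathrm{Regret}_T(u)$ after adding $CG^2(1+\log T)$.*

The matrix comes from a separation argument, and $C$ is large. For the classes of the next section we give an explicit one.

## 5 Averaged convexity and probabilistic forecast of time series

### 5.1 Risks with strongly convex running averages

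For $k\ge1$ and $r>0$, let $\pi_r$ be the probability measure with density $ks^{k-1}r^{-k}$ on $(0,r)$. For $0<\mu\le\beta$, let $\mathcal C(\mu,k)$ be the class of sequences of $\beta$-smooth functions such that

$$\bar L_r=\int L_{\lceil s\rceil}\,\pi_r(ds)\quad\text{is $\mu$-strongly convex for every }r>0 .$$

It is enough to check integer $r$, since the other averages are convex combinations of these. The class is dilation invariant. For $k=1$ the condition bears on ordinary running averages. For large $k$ it bears essentially on the last $r/k$ rounds.

**Theorem 6.** *There is a universal constant $c>0$ such that the effective curvature of $\mathcal C(\mu,k)$ satisfies*

$$\alpha\ge\mu-\frac{4\beta}{\sqrt k},\qquad\text{and}\qquad\alpha\le\mu-\frac{c\beta}{\sqrt k}\quad\text{if }\mu\le\frac\beta2 .$$

*For every $k\ge1$ there is a critical value $\kappa_c(k)>1$ such that, when $G\ge3\beta D$,*

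$$V_T=\Theta(\log T)\ \text{ if }\ \beta/\mu<\kappa_c(k),\qquad V_T=\Theta(T)\ \text{ if }\ \beta/\mu>\kappa_c(k).$$

*Moreover $\sqrt k/4\le\kappa_c(k)\le\sqrt k/c$ and $\kappa_c(1)\le2+\sqrt2$.*

The proof is in Appendix A.4. Up to constants, the curvature must accumulate over the most recent fraction $(\mu/\beta)^2$ of the history.

**Remark 1.** The linear regime is caused by the feedback. Consider deterministic risks in $\mathcal C(\mu,1)$ that are $G'$-Lipschitz on $\mathcal K$. The minimizer of $\sum_{s\le t}L_s$ moves by at most $2G'/(\mu t)$ at round $t$. Refitting on the complete past losses therefore has regret at most $2G'^2(1+\log T)/\mu$, whatever the value of $\beta/\mu$.

### 5.2 Online forecasting of ergodic series

For $k\ge12(\beta/\mu)^2$, the proof of Theorem 6 provides the weights

$$a_{ts}=\frac\mu2-\frac\mu4\,\frac{s^k-(s-1)^k}{t^{k-1}} .\tag{5}$$

Algorithm 1 then needs one projection per round and the three running sums $\sum g_s$, $\sum x_s$ and $\sum(s^k-(s-1)^k)x_s$. The following result, proved in Appendix A.5, does not assume **(H1)**.

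**Corollary 7.** *Assume that the risks are twice continuously differentiable on a neighborhood of $\mathcal K$. Assume that their Hessians on $\mathcal K$ form a stationary ergodic sequence, are bounded by $\beta$ in operator norm, and satisfy*

$$\mathbb E[\nabla^2L_1(x)]\succ\mu I,\qquad x\in\mathcal K,$$

*for some $\mu>0$. Under **(H2)** and $\sup_t\mathbb E\|g_t\|^4<\infty$, Algorithm 1 with the weights (5) and $k\ge12(\beta/\mu)^2$ satisfies*

$$\limsup_{T\to\infty}\frac{\sup_{u\in\mathcal K}\mathrm{Regret}_T(u)}{\log T}\le\frac{4G^2}\mu\qquad\text{a.s.}$$

No mixing condition and no rate in the ergodic theorem are needed.

**Example 3.** Let $(y_t)_{t\in\mathbb Z}$ be stationary and ergodic, with its natural filtration.

1. *Volatility.* Assume that $\mathbb E_{t-1}[y_t^8]$ is bounded and write $\sigma_t^2=\mathbb E_{t-1}[y_t^2]$. Consider the ARCH forecasts $\mathcal N(0,x^Tz_t)$, with $z_t=(1,y_{t-1}^2\wedge M,\dots,y_{t-q}^2\wedge M)$ and $\mathcal K\subset(0,\infty)\times\mathbb R_+^q$. For the logarithmic score,
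$$\nabla^2L_t(x)=\frac{2\sigma_t^2-x^Tz_t}{2(x^Tz_t)^3}\,z_tz_t^T .$$
Convexity of the risks requires $x^Tz_t\le2\sigma_t^2$ at every round and every $x\in\mathcal K$. Corollary 7 only requires the expectation of this matrix to be positive definite on $\mathcal K$.

2. *Prediction intervals.* Consider quantile forecasts $x^Tz_t$ under the pinball loss, where $z_t$ is a fixed bounded function of the past. If $y_t$ has a continuous, uniformly bounded conditional density $p_t$, then $\nabla^2L_t(x)=p_t(x^Tz_t)z_tz_t^T$. Corollary 7 applies when its expectation is positive definite on $\mathcal K$, even if it vanishes on a positive fraction of the rounds.

## 6 Conclusion and future works

For smooth risks, one gradient per round and $G\ge3\beta D$, the dimension-free regret under a curvature assumption is determined by paths with orthogonal increments. For dilation invariant assumptions, the sign of the effective curvature separates logarithmic, intermediate and linear regret.

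We have not computed $\kappa_c(k)$ exactly, nor the rate at the critical value. The lower bounds do not cover algorithms that query several gradients per round or hide their randomization from the environment. It also remains to adapt to an unknown class, and to find an analogue of (1) for assumptions such as exp-concavity, whose rates depend on the dimension.

## A Appendix

We use the minimax theorem of Sion (1958) in the following form. For a continuous concave–convex function on a product of two convex sets, one of which is compact, the supremum and the infimum can be exchanged.

### A.1 Proof of Theorem 3

**Upper bound.** Put $v_t=\eta_t^2$ and $S=\{v\ge0:\sum_tv_t\le D^2\}$. Certificates form a convex set. Proposition 1, (3) and the minimax theorem give

$$R_T=\inf_Q\ \max_{v\in S}\ \sum_{t\le T}\Big(G\sqrt{v_t}-\frac12Q(\mathbf 1_t)v_t\Big),$$

where the infimum is over certificates. Choose $Q$ for which the maximum is at most $R_T+\zeta$.

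The maximizer has positive coordinates, because the square root has infinite slope at 0. Its optimality conditions provide $\Lambda\ge0$ such that

$$Q(\mathbf 1_t)+\Lambda=G/\sqrt{v_t}>0,\qquad\Lambda\Big(D^2-\sum_tv_t\Big)=0 .$$

The maximum therefore equals

$$\frac{\Lambda D^2}2+\sum_{t\le T}\frac{G^2}{2(Q(\mathbf 1_t)+\Lambda)} .$$

Apply (4) with this $\Lambda$ and $\varepsilon=0$. Since $\mathbb E[\Theta_T^0(u)]=0$, **(H2)** gives the first assertion.

**Lower bound.** We prove a more precise statement.

**Lemma 8.** *Let $G\ge3\beta D$, and let $\eta\in\mathbb R_+^T$ satisfy $\sum_t\eta_t^2\le D^2$ and have at most $d$ non-zero entries. With $\rho_t=\|w_t^\eta\|$,*

$$V_T^d\ge\sum_{t\le T}\Big(G-\frac32\beta\rho_t\Big)\eta_t-\frac12\mathcal B(w^\eta).$$

**Proof.** Center the ball at 0 and fix an algorithm. Take orthonormal vectors $e_t$ for the indices with $\eta_t>0$, and $e_t=0$ otherwise. Let $\epsilon_t$ be independent uniform signs, independent of the seed, and set

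$$c_t=\sum_{s<t}\epsilon_s\eta_se_s,\qquad u=c_{T+1}\in\mathcal K .$$

The path $(c_t-u)_{t\le T}$ has the same Gram matrix as $w^\eta$. Given $\zeta>0$, we can thus choose, for each sign vector, a sequence $(L_t^0)\in\mathcal C_d$ with

$$\sum_{t\le T}\Delta_{L^0_t}(u,c_t)\le\mathcal B(w^\eta)+\zeta .$$

Given $x_t$, let $r_t=\|x_t-c_t\|$ and $n_t=(x_t-c_t)/r_t$, with $n_t=0$ if $r_t=0$. Let $F_t=\beta(\rho_t+r_t)$, so that $F_t\le3\beta D\le G$. Define

$$g_t=-(G-F_t)\epsilon_te_t+F_tn_t,\qquad L_t=L_t^0+\langle g_t-\nabla L_t^0(x_t),\cdot\rangle,$$

with $g_t=0$ for $t>T$. Then $(L_t)\in\mathcal C_d$, $\nabla L_t(x_t)=g_t$ and $\|g_t\|\le G$. Each fixed sign vector thus defines an admissible environment.

The feedback $g_t$ depends only on $x_t$ and $\epsilon_1,\dots,\epsilon_t$. Hence $x_t$ is a function of the seed and of $\epsilon_1,\dots,\epsilon_{t-1}$. Conditionally on these, $\langle g_t,x_t-u\rangle$ has expectation $(G-F_t)\eta_t+F_tr_t$. Affine terms do not change $\Delta$, so (2) gives

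$$\tfrac12\Delta_{L_t}(u,x_t)\le\tfrac12\Delta_{L_t^0}(u,c_t)+\beta\rho_tr_t+\tfrac\beta2r_t^2 .$$

Using $r_t^2/2-r_t\eta_t\ge-\eta_t^2/2$ and $\eta_t\le\rho_t$, we find

$$\begin{aligned}(G-F_t)\eta_t+F_tr_t-\beta\rho_tr_t-\tfrac\beta2r_t^2&=G\eta_t-\beta\rho_t\eta_t+\beta\big(\tfrac12r_t^2-r_t\eta_t\big)\\&\ge\big(G-\tfrac32\beta\rho_t\big)\eta_t .\end{aligned}$$

Sum over $t$. The expected regret, averaged over the signs, is at least the claimed bound minus $\zeta/2$. Some sign vector does as well as the average. Let $\zeta\to0$. $\square$

Set $\lambda=1-3\beta D/(2G)\ge1/2$, and apply Lemma 8 to $\lambda\eta$, where $\eta$ attains (1). Since $\rho_t\le D$ and $\mathcal B(\lambda w)=\lambda^2\mathcal B(w)$, we obtain $V_T^d\ge\lambda^2R_T$. $\square$

### A.2 Proof of Theorem 4

By definition, $\mathcal B(w^\eta)\ge\alpha\sum_tt\eta_t^2$. If $\alpha>0$, maximizing each term in (1) gives $R_T\le\sum_{t\le T}G^2/(2\alpha t)$. If $\alpha=0$, the Cauchy–Schwarz inequality gives $R_T\le GD\sqrt T$. Theorem 3 yields both upper bounds.

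For a path $w$, write $w^{[n]}_t=w_{\lceil t/n\rceil}$. Dilation invariance implies

$$\mathcal B(w^{[n]})\le n\,\mathcal B(w).\tag{6}$$

If $w=w^\eta$, then $w^{[n]}$ has orthogonal increments, of length $\eta_j$ at time $jn$ and 0 elsewhere.

**The case $\alpha<0$.** Choose $m$ and $\eta\in\mathbb R_+^m$ with $\sum_j\eta_j^2=D^2$ and $\mathcal B(w^\eta)<0$. For $d,T\ge m$, apply Lemma 8 to the dilation of this path by $n=\lfloor T/m\rfloor$. The first sum in the lemma is non-negative, so

$$V_T^d\ge\frac n2|\mathcal B(w^\eta)|\ge\frac{T}{4m}|\mathcal B(w^\eta)| .$$

**The case $\alpha\ge0$.** It remains to show that $V_T\ge\frac{G^2}{2\alpha'}\log T-O(1)$ for every $\alpha'>\alpha$. Write $\Psi(v)=\mathcal B(w^\eta)$ for $v_t=\eta_t^2$. The Gram matrix is linear in $v$, so $\Psi$ is sublinear. Choose $v\in\mathbb R_+^m$ with $\sum_jjv_j=1$ and $\Psi(v)\le\alpha'$.

Dilate the corresponding path by $n$. Split its $j$-th increment into $j$ orthogonal pieces of equal length, placed at the integer times of $I_{j,n}=(j(n-1),jn]$. The squared increments become

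$$v_t^{(n)}=\sum_{j\le m}\frac{v_j}j\,1\{t\in I_{j,n}\}.$$

The splitting changes the path at no more than $m^2$ times, and both paths have norm at most 1. By (6), $\Psi(v^{(n)})\le n\alpha'+2\beta m^2$.

Fix an integer $n_0\ge1+G^2/(\alpha'D)^2$, put $N=\lfloor T/m\rfloor$, and let $\bar v=\sum_{n=n_0}^Nn^{-2}v^{(n)}$. This vector is supported on $[n_0,T]$, and sublinearity gives $\Psi(\bar v)\le\alpha'\log T+O(1)$. Explicitly,

$$\bar v_t=\sum_{j\le m}\frac{v_j}{j\lceil t/j\rceil^2}\,1\{n_0\le\lceil t/j\rceil\le N\}.$$

Thus $\bar v_t\le t^{-2}$ for all $t$, and $\bar v_t\ge(t+m)^{-2}$ for $mn_0\le t\le N$.

Take $\eta_t=(G/\alpha')\sqrt{\bar v_t}$. Then $\sum_t\eta_t^2\le D^2$ and $\rho_t\eta_t=O(t^{-3/2})$. Lemma 8 gives

$$V_T\ge\frac{G^2}{\alpha'}\log T-\frac{G^2}{2\alpha'}\log T-O(1).$$

Letting $\alpha'\downarrow\alpha$ proves both limits. $\square$

### A.3 Proof of Theorem 5

Set $\varepsilon=(\alpha-\alpha')/4$, $J=\lceil2(\beta+C_\varepsilon)/\varepsilon\rceil$ and $m=2^J$.

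**One matrix for all scales.** For a path $y$ supported on $\{1,\dots,m^2\}$, the sequence $2^{-j}\mathcal B(y^{[2^j]})$ is bounded, and non-increasing by (6). Its limit $\mathcal B^\infty(y)$ is sublinear in the Gram matrix of $y$. It is continuous, because the estimate from (2) is uniform in $j$. It also satisfies $\mathcal B^\infty(w^\eta)\ge\alpha\sum_ii\eta_i^2$.

As in Proposition 1, $\mathcal B^\infty$ is a supremum of quadratic forms. The minimax theorem on $\{v\ge0:\sum_iiv_i=1\}$ gives an $m^2\times m^2$ matrix $P$ such that

$$nP(y)\le\mathcal B(y^{[n]})\ \text{ for all }n=2^j,\qquad P(\mathbf 1_i)\ge(\alpha-\varepsilon)i\ \text{ for }i\le m^2 .$$

**A sparse certificate.** For $j\ge0$, let $n=2^j$ and $W_j=(mn,m^2n]$. Given a path $w$, sample it at $y_i=w_{n\max(i-1,m)}$ for $1\le i\le m^2$, and define

$$Q_j(w)=nP(y)-\beta mn\|w_{mn}\|^2-\sum_{t\in W_j}\Big(\varepsilon\|w_t\|^2+C_\varepsilon\|w_t-y_{\lceil t/n\rceil}\|^2\Big).$$

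For any member of the class, $\sum_{t\le m^2n}\Delta_{L_t}(0,y_{\lceil t/n\rceil})\ge nP(y)$. The terms with $t\le mn$ contribute at most $\beta mn\|w_{mn}\|^2$. Applying (2) to the others gives $\sum_{t\in W_j}\Delta_{L_t}(0,w_t)\ge Q_j(w)$.

Every $t$ lies in at most $J$ windows $W_j$, and in exactly $J$ if $t>m^2$. Therefore

$$Q(w)=\frac1J\sum_{j\ge0}Q_j(w)-\beta\sum_{t\le m^2}\|w_t\|^2$$

is a certificate. Only finitely many terms are non-zero on a given path.

We evaluate it at $w=\mathbf 1_t$. If $t<mn$, then $Q_j(\mathbf 1_t)=0$. Otherwise $y=\mathbf 1_i$ with $i=\min(\lfloor t/n\rfloor+1,m^2)$, and $w_s\ne y_{\lceil s/n\rceil}$ for at most $n$ times $s\in W_j$. Hence

$$Q_j(\mathbf 1_t)\ge(\alpha-2\varepsilon)\,\#\{s\in W_j:s\le t\}-(\beta+C_\varepsilon)mn .$$

The numbers $m2^j$ not exceeding $t$ sum to at most $2t$. By the choice of $J$, and since $\alpha\le\beta$,

$$Q(\mathbf 1_t)\ge(\alpha-3\varepsilon)t-2\beta m^2 .$$

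Form $Q'$ with this $\varepsilon$ and $\Lambda=(2m^2+1)\beta$. Then $Q'(\mathbf 1_t)\ge\alpha't+\beta$, and (4) gives

$$\mathrm{Regret}_T(u)\le\frac{\Lambda D^2}2+\sum_{t\le T}\frac{\|g_t\|^2}{2\alpha't}+\Theta_T^\varepsilon(u).\tag{7}$$

**Cost.** The diagonal entries of a certificate are at most $\beta$. Thus, for $t\ge2$,

$$2\sum_{s<t}a_{ts}=Q'(\mathbf 1_t)+Q'(\mathbf 1_{t-1})-Q'_{tt}>0,$$

and the update is a projection. Since $a_{ts}-a_{t-1,s}=Q'_{ts}$, updating $\sum_{s<t}a_{ts}x_s$ only requires $x_{t-1}$ and the $x_s$, $s<t$, with $Q'_{ts}\ne0$. Each such $s$ is a sampling time of one of the at most $J$ windows containing $t$. So $O(Jm^2)$ stored vectors suffice, and all coefficients are computed from $P$ and the fixed parameters.

**Deviations.** Under **(H3)**, there are universal constants $c_0,C_0>0$ such that

$$\mathbb E_{t-1}e^{\langle\xi_t,h\rangle}\le e^{C_0K^2\|h\|^2},\qquad\mathbb E_{t-1}e^{\lambda Z_t}\le e^{C_0\lambda^2K^4}\quad\text{for }|\lambda|\le c_0/K^2 .$$

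Here $h$ is $\mathcal F_{t-1}$-measurable, and $Z_t$ is either $\|g_t\|^2$ or $\|\xi_t\|^2$, conditionally centered (Vershynin, 2018, Sections 2.5–2.7).

We use Ville's inequality: a non-negative supermartingale starting at 1 ever exceeds $1/\delta$ with probability at most $\delta$. With $h=\varepsilon(x_t-u)/(2C_0K^2)$, it gives

$$\Theta^\varepsilon_T(u)\le\frac{2C_0K^2}\varepsilon\log(1/\delta)\quad\text{for all }T.\tag{8}$$

With $\lambda=c_0/(K^2t)$ at round $t$, it gives, for a universal $C_1$,

$$\sum_{t\le T}Z_t/t\le C_1K^2\log(2/\delta)\quad\text{for all }T.\tag{9}$$

Each statement holds with probability at least $1-\delta$. Together with (7), **(H2)** and a union bound, they prove the bound for fixed $u$.

For the supremum over $u$ we use an auxiliary sequence, as in Nemirovski et al. (2009).

**Lemma 9.** *For $\varepsilon>0$ there is a predictable sequence $(u_t)$ in $\mathcal K$ such that, for all $T$,*

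$$\max_{\mathcal K}\Theta_T^\varepsilon\le\sum_{t\le T}\Big(\langle\xi_t,x_t-u_t\rangle-\frac\varepsilon2\|x_t-u_t\|^2\Big)+\sum_{t\le T}\frac{\|\xi_t\|^2}{2\varepsilon t}.$$

**Proof.** Let $u_t$ maximize over $\mathcal K$ the $\varepsilon t$-strongly concave function $\Theta^\varepsilon_{t-1}-\frac\varepsilon2\|x_t-\cdot\|^2$. For $u\in\mathcal K$,

$$\Theta_t^\varepsilon(u)\le\Theta_{t-1}^\varepsilon(u_t)-\frac\varepsilon2\|x_t-u_t\|^2+\langle\xi_t,x_t-u_t\rangle+\langle\xi_t,u_t-u\rangle-\frac{\varepsilon t}2\|u-u_t\|^2 .$$

The last two terms sum to at most $\|\xi_t\|^2/(2\varepsilon t)$. Conclude by induction. $\square$

The proof of (8) applies to the first sum in Lemma 9. The second is controlled by (9) and $\mathbb E_{t-1}\|\xi_t\|^2\le G^2$. This completes the proof of Theorem 5. $\square$

### A.4 Proof of Theorem 6

**Lower bound on $\alpha$.** For $k=1$ the bound follows from $\alpha\ge-\beta$, so let $k>1$. Fix $\varepsilon>0$ and $B\ge C_\varepsilon$. For a path $w$, write $w_s$ and $L_s$ for $w_{\lceil s\rceil}$ and $L_{\lceil s\rceil}$, and let $\bar w_r=\int w_s\pi_r(ds)$.

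Strong convexity of $\bar L_r$ gives $\int\Delta_{L_s}(0,\bar w_r)\pi_r(ds)\ge\mu\|\bar w_r\|^2$. Applying (2) and expanding the variance of $w_s$ under $\pi_r$, we get

$$\int\Delta_{L_s}(0,w_s)\,\pi_r(ds)\ge(\mu-\varepsilon+B)\|\bar w_r\|^2-B\int\|w_s\|^2\pi_r(ds).\tag{10}$$

The mixture of the measures $\pi_r$ against $\frac{k-1}kdr$ is Lebesgue measure on $(0,\infty)$. Integrating (10) therefore shows that

$$Q(w)=(\mu-\varepsilon+B)\frac{k-1}k\int_0^\infty\|\bar w_r\|^2dr-B\sum_t\|w_t\|^2$$

is a certificate. For $w=\mathbf 1_t$ we have $\bar w_r=\min(1,(t/r)^k)$. For $0<y\le t$,

$$\frac{k-1}k\int_y^\infty\min\big(1,(t/r)^k\big)\frac{ky^{k-1}}{r^k}\,dr=1-\frac k{2k-1}\Big(\frac yt\Big)^{k-1}.$$

Put $b=(\mu-\varepsilon+B)/(2k-1)$. Integrating over $y\in(s-1,s]$, for an integer $s\le t$, gives

$$\sum_{i\le t}Q_{is}=\mu-\varepsilon-b\,\frac{s^k-(s-1)^k}{t^{k-1}},\qquad Q(\mathbf 1_t)=(\mu-\varepsilon-b)t .\tag{11}$$

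By (3), $\alpha\ge\mu-\varepsilon-b$. Taking $\varepsilon=\beta/\sqrt k$ and $B=C_\varepsilon$ gives $b\le3\beta/\sqrt k$, as required.

**Upper bound on $\alpha$.** We tilt each risk near the current point of the path, and restore convexity of the averages with a wider and weaker convex term. Let $m=1440^2$, $n=\lceil mk\rceil$, and $w=w^\eta$ with $\eta=(1,\dots,1)\in\mathbb R^{2n}$. Then $\|w_t\|^2=2n+1-t$ and $\|w_t-w_s\|^2=|t-s|$ for $s,t\le2n$. Define

$$b_t(x)=-\frac{\langle w_t,x-w_t\rangle}{\|w_t\|}\big(1-4\|x-w_t\|^2\big)_+^2,\qquad p_t(x)=H(\|x-w_t\|),$$

where $H(r)=r^2/2$ for $r\le2\sqrt m$ and $H(r)=2\sqrt m\,r-2m$ otherwise.

The function $p_t$ is convex and 1-smooth. The function $b_t$ is continuously differentiable and vanishes outside the open ball of radius $1/2$ around $w_t$. These balls are disjoint. Inside the ball, the Hessian of $b_t$ has norm at most $48\|x-w_t\|+128\|x-w_t\|^3\le40$. Set

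$$P_t=\frac{80}m\,p_t\,1\{t\le2n\}+b_t\,1\{n<t\le2n\},$$

which is 41-smooth.

We claim that $\sum_{s\le r}(s^k-(s-1)^k)P_s$ is convex for every integer $r$. Its gradient is Lipschitz, so it suffices to check its Hessian almost everywhere. At a given point, at most one $b_t$ with $n<t\le r$ contributes, and its contribution is at least $-40kt^{k-1}I$. At such a point, each $p_s$ with $t-m<s\le t$ has Hessian $I$. Since $mk\le t$, these terms contribute at least

$$\frac{80}m\big(t^k-(t-m)^k\big)I\succeq\frac{80}mt^k\big(1-e^{-mk/t}\big)I\succeq40kt^{k-1}I .$$

This proves the claim. For $\mu\le\beta/2$, the sequence $L_t=\frac\beta{82}P_t+\frac\mu2\|\cdot\|^2$ therefore belongs to $\mathcal C(\mu,k)$.

We have $\Delta_{b_t}(0,w_t)=-2\|w_t\|$ and $\Delta_{p_t}(0,w_t)\le4\sqrt m\|w_t\|$. Also $\sum_{t\le2n}\|w_t\|\le3n^{3/2}$ and $\sum_{n<t\le2n}\|w_t\|\ge\frac23n^{3/2}$. Hence

$$\sum_t\Delta_{P_t}(0,w_t)\le\Big(\frac{960}{\sqrt m}-\frac43\Big)n^{3/2}=-\frac23n^{3/2}.$$

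Since $\sum_t\|w_t\|^2\le3n^2$, we get $\alpha\le\mu-\beta/(369\sqrt n)$. As $n\le2mk$, this is the stated bound with $c=1/(369\sqrt{2m})$.

**Sharpness of the transition.** By scaling, take $\beta=1$. The effective curvature $\alpha(\mu)$ is non-decreasing in $\mu$, and $\alpha(1)=1$. Replacing $L_t$ by $(1-\varepsilon)L_t-\frac\varepsilon2\|\cdot\|^2$ shows that

$$\alpha\big((1-\varepsilon)\mu-\varepsilon\big)\le(1-\varepsilon)\alpha(\mu)-\varepsilon .$$

So $\alpha(\mu)\le0$ implies $\alpha(\mu')<0$ for all $\mu'<\mu$. Let $\mu_c=\inf\{\mu:\alpha(\mu)>0\}$. Then $\alpha$ is positive above $\mu_c$ and negative below it.

Theorem 4 gives the two regimes with $\kappa_c=1/\mu_c$; the upper bound $O(T)$ is immediate from (1). The two bounds on $\alpha$ give $c/\sqrt k\le\mu_c\le4/\sqrt k$.

This shows $\mu_c<1$ for $k\ge100$. For $k<100$, the measure $\pi_r$ with exponent 100 is at most 100 times the one with exponent $k$. The functions $\frac12\|\cdot\|^2-L_t$ are convex, so $\mathcal C(199/200,k)\subset\mathcal C(1/2,100)$. The latter class has $\alpha\ge1/10$, and again $\mu_c<1$.

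**The bound for $k=1$.** Keep $\beta=1$ and let $\mu<1-1/\sqrt2$. Choose $a\in(1,2]$ and an integer $N$ with $a\sqrt{(1+1/N)/2}\le1-\mu$. Take the path with orthogonal increments and $\|w_t\|^2=1/t$ for $t\le T$, and let $n_t=\sqrt t\,w_t$.

For $s\le t$ we have $\langle n_s,n_t\rangle^2=s/t$. Thus $\sum_{s\le t}n_sn_s^T$ has squared Frobenius norm $t(t+1)/2$, and the sequence

$$L_t(x)=\frac12\|x\|^2-\frac a2\langle n_t,x\rangle^2\,1\{N<t\le T\}$$

belongs to $\mathcal C(\mu,1)$. Finally,

$$\sum_t\Delta_{L_t}(0,w_t)=\sum_{t\le N}\frac1t-(a-1)\sum_{N<t\le T}\frac1t,$$

which is negative for large $T$. Hence $\alpha<0$, and $\kappa_c(1)\le2+\sqrt2$. $\square$

### A.5 Proof of Corollary 7

In Appendix A.4, take $\varepsilon=\mu/4$ and $B=(k-2)\mu/2$. The condition $k\ge12(\beta/\mu)^2$ ensures $B\ge C_\varepsilon$, and $b=\mu/4$. Form $Q'$ with this $\varepsilon$ and $\Lambda=0$. By (11), its weights are (5) and $Q'(\mathbf 1_t)=\mu t/4$.

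By the uniform ergodic theorem (Ranga Rao, 1962), the averages of a bounded stationary ergodic sequence of continuous functions on a compact set converge uniformly a.s. Integration by parts extends this to the averages under $\pi_r$. Thus there is an a.s. finite $r_0$ such that $\bar L_r$ is $\mu$-strongly convex on $\mathcal K$ for all $r\ge r_0$.

Fix $u\in\mathcal K$ and $T$, and consider the path $w=(x_t-u)_{t\le T}$. The derivation of (10), for the risks translated by $u$, only involves points of $\mathcal K$. It is therefore valid for $r\ge r_0$. For $r<r_0$ it holds up to an error of at most $(\mu+\beta)\|\bar w_r\|^2\le8\beta D^2$. The proof of (4) then gives, for all $u$ and $T$,

$$\mathrm{Regret}_T(u)\le4\beta D^2r_0+\frac2\mu\sum_{t\le T}\frac{\|g_t\|^2}t+\Theta_T^{\mu/4}(u).$$

Apply Lemma 9 and let $S_T=\sum_{t\le T}\|x_t-u_t\|^2$. The martingale $\sum_{t\le T}\langle\xi_t,x_t-u_t\rangle$ has predictable variation at most $G^2S_T$. By the strong law for martingales it is $O(1)+o(S_T)$ a.s., so the first sum in Lemma 9 is a.s. bounded above. Therefore

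$$\sup_{u\in\mathcal K}\mathrm{Regret}_T(u)\le\frac2\mu\sum_{t\le T}\frac{\|g_t\|^2+\|\xi_t\|^2}t+O(1)\qquad\text{a.s.}$$

After conditional centering, the last sum is a martingale bounded in $L^2$, by the fourth-moment assumption. It thus converges a.s. By **(H2)**, its compensator is at most $2G^2(1+\log T)$, which proves the corollary. $\square$
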